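# GRADIENT DESCENT AT THE COST OF INFERENCE: THE BACKWARD PASS IS POLYNOMIALLY CHEAPER THAN THE FORWARD PASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backpropagation costs a constant multiple of the forward pass. Recent work removes this overhead by storing a compressed Jacobian, which requires a lazy network and a fixed training set. We show that in wide networks the overhead can be made negligible without storing any Jacobian. Call a gradient estimate $\varepsilon$-accurate if its root-mean-square error in every direction is at most $\varepsilon$. For ReLU networks of width $N$, fixed depth $L$ and bounded spectral norms, we prove that the optimal cost of such an estimate, once the forward pass is done, is
$$\tilde\Theta\big(\varepsilon^{-2/j}N^{2-1/j}\big),\qquad j=\lfloor L/2\rfloor .$$
The upper bound is an unbiased algorithm that needs no preprocessing. The lower bound covers all adaptive randomized algorithms, biased or not. In contrast, approximating the forward pass to accuracy of order $1/\log N$ requires $\Omega(N^2)$ weight reads. Finally, we show that for smooth networks whose training is stable, the cheap gradients lose no data efficiency. After $n\ge N^{1+\gamma}$ examples, the predictor is within $o(n^{-1/2})$ of the one produced by exact SGD, even when the Jacobian changes by order one. Each step costs $1+N^{-\Omega(1)}$ forward passes.

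## 1 INTRODUCTION

The cheap gradient principle says that a gradient costs at most a constant multiple of a function value (Baur & Strassen, 1983). In a dense network the constant is about three, so most of the arithmetic of training is spent after the prediction has been made. It is natural to ask whether the constant can be brought down to one.

Anonymous (2026) approach this goal through two properties of large networks. If the Jacobian is nearly constant, it can be computed once. If it also has low rank, it can be stored. Their method keeps the forward pass exact and replays the stored Jacobian in place of the backward pass. The price is that the weights stay in a subspace chosen at initialization, and that every training example must be processed in advance.

We keep the exact forward pass but use low rank differently. A Jacobian of low effective rank is almost blind to an error that is spread over many directions. A gradient estimate can therefore be very poor in Euclidean norm and still move the predictions correctly, provided its error is small in each individual direction. This requirement mentions no particular subspace, so it remains valid while the Jacobian drifts.

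We determine what it costs to meet this requirement. We prove (i) that it can be met in time $\tilde O(N^{2-1/\lfloor L/2\rfloor})$, which is nearly linear in the width for two or three hidden layers; (ii) that this exponent is optimal at every depth; (iii) that the forward pass admits no such saving; and (iv) that, when training is stable, SGD with these estimates agrees with exact SGD to below the $n^{-1/2}$ scale of sampling error. We also obtain a saving for residual networks that is uniform in depth.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. The network has $L\ge2$ hidden layers of even width $N$ and parameters $w=(W_1,\dots,W_L,a)$, viewed as one Euclidean vector:
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\psi(z_l),\qquad f(w;x)=a^\top h_L .$$
Here $\psi(z)=N^{-1/2}\phi(\sqrt N z)$ acts entrywise, and $\phi$ is 1-Lipschitz with $\phi(0)=0$. For ReLU, $\psi=\phi$. These coordinates match the feature-learning scaling of Yang & Hu (2021).

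A pair $(w,x)$ is *$B$-bounded*, for $B\ge1$, if $\|W_l\|,\|a\|\le B$ and $\|x\|\le1$. With $D_l=\operatorname{diag}\psi'(z_l)$, backpropagation computes
$$b_L=a,\quad \delta_l=D_lb_l,\quad b_{l-1}=W_l^\top\delta_l,\qquad \nabla_{W_l}f=\delta_lh_{l-1}^\top,\quad\nabla_af=h_L .$$
Throughout, $k=L-1$ and $j=\lceil k/2\rceil=\lfloor L/2\rfloor$.

A *backward algorithm* receives $x$, $a$ and all $z_l,h_l$, and may read individual weights. Each read, arithmetic operation and uniform random number costs one unit.

## 2 Related Work

**Stored Jacobians and forward-only training.** The goal of a training step at inference cost, and the use of low rank to reach it, come from Anonymous (2026). Song et al. (2021) obtain subquadratic steps in the kernel regime by using sparsely activated networks. Forward gradients (Baydin et al., 2022) have constant directional error, but cost an additional pass. Malladi et al. (2023) observed that low effective rank can make the large, isotropic noise of zeroth-order methods tolerable. Our notion of accuracy isolates that mechanism.

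**Sparsified backpropagation.** Sun et al. (2017) sparsify backward signals, and Oktay et al. (2021) develop unbiased randomized differentiation. Bakong et al. (2026) derive variance-optimal sketches for single layers and assess them through the total variance added to SGD. In our algorithm the total variance diverges with the width, while the variance in each direction vanishes. Chizat et al. (2025) study gradient masking in two-layer mean-field networks.

**Sublinear algorithms for matrix products.** Repeated sparsification is an established numerical technique (Weare & Webber, 2023). The closest result is Theorem 6 of Bravyi et al. (2021), on the classical simulation of quantum queries. We borrow its covariance recursion. Applied to backpropagation, that method sparsifies once per matrix and gives time $N^{2-1/k}$. Our new ingredient is a sampler that crosses two matrices per sparsification.

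The matching quantum query lower bounds (Bansal & Sinha, 2021; Sherstov et al., 2021) count reads of diagonal matrices, so they cannot exceed $LN$. Other sampling guarantees, for products (Apers et al., 2025) and networks (Czumaj & Sohler, 2025), have errors that scale with products of Frobenius norms or of widths. We know of no earlier tight bound in our setting.

## 3 Understanding the cost of the backward pass

### 3.1 Low rank and directional accuracy

**Definition 3.1.** A random vector $\hat g$ is *$\varepsilon$-accurate* for $g$ if $\mathbb E\langle u,\hat g-g\rangle^2\le\varepsilon^2$ for every unit vector $u$.

Summing over rows shows that this is equivalent to
$$\mathbb E\|J(\hat g-g)\|^2\le\varepsilon^2\|J\|_F^2\quad\text{for every matrix }J. \tag{1}$$
Take $J$ to be the Jacobian on any dataset, and let $r=\|J\|_F^2/\|J\|^2$ be its stable rank. To first order, a unit step changes the outputs by up to $\|J\|$, while the error changes them by at most $\varepsilon\sqrt r\,\|J\|$. Thus $\varepsilon\ll r^{-1/2}$ is the relevant accuracy, however many parameters there are.

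### 3.2 Sampling from a product without computing it

Multiplying a dense matrix by a sparse vector is cheap. The next lemma handles the opposite situation, in which the input is dense and the output should be sparse.

**Lemma 3.2 (Product sampler).** *Let $A\in\mathbb R^{N\times N}$ satisfy a known bound $\|A\|\le B$. Let $v\in\mathbb R^N$ and $q\in[1/N,1]$. A procedure $\mathrm{Sample}(A,v)$ runs in expected time $O(q\log(2/q)N^2)$ and returns $\hat y$ with*
$$\mathbb E\hat y=Av,\qquad \operatorname{Cov}\hat y\preceq\frac{32B^2\|v\|^2}{qN}I,\qquad \mathbb E\,|\operatorname{supp}\hat y|\le9qN .$$

The difficulty is that the large coordinates of $Av$ must be kept, and we do not know where they are. The sampler tests each row at increasing precision and abandons it at random when it looks small.

For an explicit vector $h$ we use the usual sparsifier $\mathrm{Sparse}(h)$. Independently for each $i$, it returns $h_i/p_i$ with probability $p_i=\min(1,qNh_i^2/\|h\|^2)$, and zero otherwise. It is unbiased, has covariance at most $\|h\|^2I/(qN)$, and keeps at most $qN$ entries on average.

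### 3.3 Gradient descent with a thin backward pass

**Algorithm 1** Thin backward pass

> **Require:** the results of an exact forward pass, and a fraction $q$
> Set $\hat\delta_L=D_La$.
> **for** $l=L-1,\dots,1$ **do**
> &emsp;**if** $L-l$ is odd, set $\hat\delta_l=\mathrm{Sample}(D_lW_{l+1}^\top,\hat\delta_{l+1})$
> &emsp;**else** set $\hat\delta_l=D_lW_{l+1}^\top\hat\delta_{l+1}$, using the sparsity of $\hat\delta_{l+1}$
> **end for**
> **return** $\hat g=\big(\hat\delta_1\mathrm{Sparse}(h_0)^\top,\dots,\hat\delta_L\mathrm{Sparse}(h_{L-1})^\top,\ h_L\big)$

All calls use fresh randomness.

**Theorem 3.3 (Upper bound).** *For every $B$-bounded pair and every $q\in[1/N,1]$, Algorithm 1 satisfies*
$$\mathbb E\hat g=\nabla f,\qquad\operatorname{Cov}\hat g\preceq\frac{3LB^{2L}}{N}\Big(\frac{33}q\Big)^{j}I,\qquad\mathbb E\|\hat g\|^2\le\frac{3LB^{2L}}{q}\Big(\frac{33}q\Big)^{j}.$$
*Computing $\hat g$ and adding a multiple of it to the weights takes expected time $O(q\log(2/q)LN^2)$. In particular, for $\varepsilon\le1$, an unbiased $\varepsilon$-accurate gradient costs*
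$$O\big(B^6L\,\varepsilon^{-2/j}N^{2-1/j}\log N\big).$$

The theorem assumes nothing about the data or the origin of the weights. For fixed $B$ and $\varepsilon$, the backward cost is a vanishing fraction of the forward cost whenever $L=o(\log N)$.

### 3.4 Residual networks of any depth

Residual connections remove the restriction on depth, with a smaller saving.

**Proposition 3.4.** *Let $h_l=h_{l-1}+L^{-1/2}U_l\psi(V_lh_{l-1})$ and $f=a^\top h_L$. Suppose that $U_l$, $V_l$, $a$, $h_l$ and all products of consecutive block Jacobians have norm at most $B$. For $N$ large in terms of $B$ alone, an unbiased $N^{-1/4}$-accurate gradient can be computed in expected time $O_B(LN^2\log\log N/\log N)$.*

The results of this section are proved in Appendix A.

## 4 Optimality and Accuracy

Below, $B_0$ and $c>0$ are absolute constants.

### 4.1 The exponent is optimal

**Theorem 4.1 (Lower bound).** *Let $\phi$ be ReLU, $B\ge B_0$, $N$ sufficiently large, $2\le L\le\sqrt N$ and $N^{-1/2}\le\varepsilon\le1/4$. Suppose a backward algorithm is $\varepsilon$-accurate on all $B$-bounded pairs. Then on some such pair its expected number of reads is at least*
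$$\frac{c\,\varepsilon^{-2/j}N^{2-1/j}}{L\log^2N}.$$

This matches Theorem 3.3 in both $N$ and $\varepsilon$, up to logarithms. The proof (Appendix B.1) shows that what an adaptive algorithm learns about the gradient is controlled by the number of paths it has read completely.

**Remark 4.2 (Stale Jacobians).** Multiply the random matrices in the proof by a constant $\sigma\in(0,1]$. Every hard instance then lies, layer by layer, within spectral distance $\sigma B_0$ of one fixed network. The bound holds with $\varepsilon/\sigma^k$ in place of $\varepsilon$, and anything precomputed from the fixed network is free. Thus, at fixed depth, preprocessing at initialization cannot improve the worst-case exponent once the weights have moved by a constant. The theorem does not cover data structures built from the current weights.

### 4.2 The forward pass admits no such saving

**Theorem 4.3.** *Let $\phi$ be ReLU, $B\ge B_0$, $L\ge2$ and $N$ sufficiently large. Suppose an algorithm given $x$ and $a$ estimates $f(w;x)$ with root-mean-square error at most $c/\log N$ on all $B$-bounded pairs. Then on some such pair it reads at least $cN^2$ weights in expectation.*

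The proof is in Appendix B.2. At this accuracy, with three hidden layers, the forward pass costs $\Theta(N^2)$ and the backward pass that follows it costs $\tilde\Theta(N)$.

### 4.3 Accuracy of training

Equation (1) concerns one step, to first order. We now control a whole nonlinear run.

Assume that $\phi$ and the loss $\ell(y,\cdot)$ are $C^3$, with their first three derivatives uniformly bounded. Let $F(w)=\mathbb E\,\ell(y,f(w;x))$, where $\|x\|\le1$. Fix a horizon $T$, set $\eta=T/n$, and start three sequences at the same point:

- $\bar w_t$ is gradient descent on $F$, assumed to stay $B$-bounded for $t\le n$.
- $w_t$ is SGD with exact backpropagation, using one fresh example per step.
- $\hat w_t$ is SGD on the same examples, with $\nabla f$ replaced by the output of Algorithm 1.

Write $H_t=\nabla^2F(\bar w_t)$ and $\Phi_{t,s}=(I-\eta H_{t-1})\cdots(I-\eta H_s)$. Define
$$S=\max_{s\le t\le n}\|\Phi_{t,s}\|,\qquad K=1+\sqrt N\sup_{t,l,x}\|b_l(\bar w_t;x)\|_\infty ,$$
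with $x$ ranging over the support of the data. Thus $S$ measures how much exact training amplifies a perturbation, and $K$ measures how concentrated its backward signals are. We always have $K=O(\sqrt N)$ and, by Lemma C.1, $S\le e^{O(K)}$.

**Theorem 4.4 (No loss of data efficiency).** *There is a constant $C=C(L,B,T,\phi,\ell)$ with the following property. Let $p\in(0,1)$ and $q\in[1/N,1]$ satisfy*
$$\mathcal E:=\frac Cp\left(\frac{S}{\sqrt{q^{j}N}}+\frac{S^3K^3}{q^{j+1}}\sqrt{\frac Nn}\right)\le1 .$$
*Then, with probability at least $1-p$,*
$$\big\|f(\hat w_n;\cdot)-f(w_n;\cdot)\big\|_{L^2(x)}\le\frac{\mathcal E}{\sqrt n}.$$

The sampling error of SGD is on the scale $n^{-1/2}$, and for $\mathcal E=o(1)$ the two runs share its leading term. Backpropagating only a random fraction $q$ of the examples, with rescaling, would multiply the variance of that term by at least $1/q$.

**Corollary 4.5 (Training at inference cost).** *Fix $L,B,T$ and $\gamma\in(0,1]$. Suppose $n\ge N^{1+\gamma}$ and $S,K\le N^{o(1)}$, and take $q=N^{-\gamma/(4j+4)}$. Then each step costs $1+\tilde O(q)$ forward passes in expectation. With probability $1-o(1)$, the two predictors are within $N^{-\gamma/5}/\sqrt n$ in $L^2$.*

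The hypotheses allow the Jacobian to move. Proposition C.2 proves $S,K=O(1)$ for a class of deep tanh networks, for all data distributions and all fixed horizons. The class includes runs that are not lazy. If $n\ge N^8$, Theorem 4.4 needs only $S\le N^{o(1)}$, and it permits $q=N^{-\theta}$ for every fixed $\theta\in(0,1/j)$.

**Remark 4.6 (Scope).** For dense Gaussian initialization we do not prove that $S$ and $K$ stay subpolynomial, so Corollary 4.5 is conditional in that case. Theorems 3.3, 4.1 and 4.3 involve no such condition. Our costs count operations per example, and we make no claim about batched hardware, small widths or attention layers.

## 5 Conclusions

When accuracy is measured direction by direction, the backward pass is polynomially cheaper than the forward pass, and its exponent in the width is exactly $2-1/\lfloor L/2\rfloor$. This accuracy suffices to reproduce stable SGD, including feature learning. Training at inference cost therefore does not require a frozen Jacobian. For plain networks the limiting factor is depth, and Theorem 4.1 shows that no backward algorithm avoids it.

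## REFERENCES

N. Alon. On the number of subgraphs of prescribed type of graphs with a given number of edges. *Israel Journal of Mathematics*, 38, 1981.

Anonymous. Gradient descent without repeated backpropagation via lazy low-rank Jacobians. Submission to ICLR 2027, 2026.

S. Apers, A. Cornelissen, and S. Wang. Randomized and quantum approximate matrix multiplication. arXiv:2510.08509, 2025.

K. Bakong, L. Massoulié, E. Oyallon, and K. Scaman. Unbiased approximate vector-Jacobian products for efficient backpropagation. arXiv:2602.14701, 2026.

N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. In *STOC*, 2021.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

A. G. Baydin, B. Pearlmutter, D. Syme, F. Wood, and P. Torr. Gradients without backpropagation. arXiv:2202.08587, 2022.

S. Bravyi, D. Gosset, D. Grier, and L. Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963, 2021.

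T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

L. Chizat, P. Marion, and Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. Preprint, 2025.

A. Czumaj and C. Sohler. Property testing of computational networks. arXiv:2512.07577, 2025.

B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

S. Malladi et al. Fine-tuning language models with just forward passes. In *NeurIPS*, 2023.

D. Oktay, N. McGreivy, J. Aduol, A. Beatson, and R. Adams. Randomized automatic differentiation. In *ICLR*, 2021.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

A. Sherstov, A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. In *STOC*, 2021.

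Z. Song, L. Zhang, and R. Zhang. Training multi-layer over-parametrized neural network in subquadratic time. arXiv:2112.07628, 2021.

X. Sun, X. Ren, S. Ma, and H. Wang. meProp: Sparsified back propagation for accelerated deep learning with reduced overfitting. In *ICML*, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Weare and R. Webber. Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver. arXiv:2309.17270, 2023.

G. Yang and E. Hu. Tensor programs IV: Feature learning in infinite-width neural networks. In *ICML*, 2021.

Y. Zhang, J. Duchi, and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 14, 2013.

## A Upper Bounds: Proofs

### A.1 The product sampler

*Proof of Lemma 3.2.* We use randomized truncation, in the spirit of Rhee & Glynn (2015), with survival probabilities estimated along the way. The case $v=0$ is trivial, so rescale to $B=\|v\|=1$. Put $s=qN$. Rows are treated independently, so the covariance is diagonal.

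*Step 1 (the procedure).* Fix a row $\alpha$ and let $y=\langle\alpha,v\rangle$. Draw an index $I$ with probability $v_I^2$. Then $\alpha_I/v_I$ has mean $y$ and second moment at most $\|\alpha\|^2\le1$. With one alias table, built in time $O(N)$, each draw costs $O(1)$.

Let $m=\lceil\log_2(1/q)\rceil$. For $1\le i\le m$, let $Y_i$ be the median of three independent averages of $\lceil2^is\rceil$ draws. Define
$$\pi_i=2^{-i}+sY_i^2,\qquad\pi=\min(1,\pi_1,\dots,\pi_m).$$
Draw $U$ uniformly from $[0,1]$. Compute $Y_1,Y_2,\dots$ in order, and output zero as soon as some $\pi_i<U$. If this never happens, read the whole row and output $y/\pi$.

Conditionally on all the $Y_i$, the row survives with probability $\pi$. The output therefore has mean $y$ and variance $y^2\,\mathbb E[1/\pi-1]$.

*Step 2 (variance).* Assume $y\ne0$ and put $u=sy^2$. By Chebyshev's inequality, an average at level $i$ errs by more than $|y|/2$ with probability at most $4/(2^iu)$. The event $E_i=\{|Y_i|<|y|/2\}$ requires two such errors, so $\mathbb P(E_i)\le48/(2^iu)^2$.

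We always have $1/\pi_i\le2^i$, and outside $E_i$ we have $1/\pi_i\le4/u$. Hence
$$\mathbb E\Big[\frac1\pi-1\Big]\le\frac4u+\sum_i2^i\,\mathbb P(E_i)\le\frac4u+\frac1u\sum_i\min\Big(2^iu,\frac{48}{2^iu}\Big)\le\frac{32}u .$$
The last sum splits into two geometric series, each at most $2\sqrt{48}<14$. So the variance is at most $32/s$.

*Step 3 (cost).* Since $\mathbb E(Y_i-y)^2\le3/(2^is)$, we have $\mathbb E\pi_i\le7\cdot2^{-i}+2u$. Thus the row survives $i$ levels with probability at most $7\cdot2^{-i}+2u$, which also holds for $i=0$.

Level $i+1$ costs $O(2^is)$, the final read costs $O(N)$, and $N\le2^ms\le2N$. The row therefore costs $O((m+1)s+uN)$ in expectation. Its output is nonzero with probability at most $7q+2u$. Summing over rows, with $\sum u=s\|Av\|^2\le s$, proves the lemma. □

### A.2 The thin backward pass

*Proof of Theorem 3.3.* Each step is conditionally unbiased for a fixed linear map, so $\mathbb E\hat\delta_l=\delta_l$. Put
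$$\sigma_l=\|\operatorname{Cov}\hat\delta_l\|,\qquad u_l=B^{2(L-l+1)}+N\sigma_l\ \ge\ \mathbb E\|\hat\delta_l\|^2 .$$
An exact step gives $u_l\le B^2u_{l+1}$. At a sampled step, the law of total covariance gives
$$\sigma_l\le B^2\sigma_{l+1}+\frac{32B^2u_{l+1}}{qN},$$
so $u_l\le B^2(33/q)u_{l+1}$. There are $j$ sampled steps, whence $u_l\le B^{2(L-l+1)}(33/q)^j$.

Write $h=h_{l-1}$ and $\hat h=\mathrm{Sparse}(h)$. By independence, $\hat\delta_l\hat h^\top$ is unbiased, with covariance
$$\operatorname{Cov}\hat\delta_l\otimes\mathbb E\hat h\hat h^\top+\delta_l\delta_l^\top\otimes\operatorname{Cov}\hat h. \tag{2}$$
We have $\|h\|\le B^{l-1}$ and $\|\mathbb E\hat h\hat h^\top\|\le2\|h\|^2$. So (2) has norm at most $3B^{2L}(33/q)^j/N$. By Cauchy–Schwarz, the norm of a covariance matrix is at most the sum of the norms of its diagonal blocks. This proves the covariance bound. The second-moment bound follows from $\mathbb E\|\hat h\|^2\le2\|h\|^2/q$.

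Lemma 3.2 bounds the cost of the sampled steps. Each exact step follows a sampled one, so it costs $O(qN^2)$ in expectation. So does writing each block of $\hat g$.

Finally, $L\le3j$ gives $(3LB^{2L})^{1/j}\le9B^6$. Hence $q=300B^6(\varepsilon^2N)^{-1/j}$ yields accuracy $\varepsilon$. If this value exceeds one, use exact backpropagation. □

### A.3 Residual networks

*Proof of Proposition 3.4.* Let $v_l=\partial f/\partial h_l$ and $A_l=\operatorname{diag}\psi'(V_lh_{l-1})\,U_l^\top$. Starting from $\hat v_L=a$, compute
$$\hat y_l=\mathrm{Sample}(A_l,\hat v_l),\qquad\hat v_{l-1}=\hat v_l+L^{-1/2}V_l^\top\hat y_l .$$
The errors $\hat y_i-A_i\hat v_i$ are martingale differences. Each enters $\hat v_l-v_l$, for $l<i$, through a fixed matrix of norm at most $B^2L^{-1/2}$. Therefore $u_l:=B^4+N\|\operatorname{Cov}\hat v_l\|\ge\mathbb E\|\hat v_l\|^2$ satisfies
$$u_l\le B^4+\frac{32B^6}{qL}\sum_{i>l}u_i,\qquad\text{so}\qquad u_l\le B^4e^{32B^6/q}.$$
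Take $q=96B^6/\ln N$. Then $\hat v_l$ and $\hat y_l$ have covariances of norm $O_B(N^{-2/3}\log N)$.

Estimate the two gradients of block $l$ by $L^{-1/2}\hat v_l\,\mathrm{Sparse}(\psi(V_lh_{l-1}))^\top$ and $L^{-1/2}\hat y_l\,\mathrm{Sparse}(h_{l-1})^\top$. By (2), each of these $2L$ estimates has covariance of norm $O_B(N^{-2/3}\log N)/L$. The sum is at most $N^{-1/2}$ for large $N$. The time is $O(q\log(2/q)LN^2)$, as before. □

## B Lower Bounds: Statements and Proofs

Put $M=N/2$. We use two published facts.

- A matrix with at most $N$ rows and columns and independent standard Gaussian or uniform $\pm1$ entries has norm $O(\sqrt N)$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Theorem 4.4.5). This fixes $B_0$.
- For an absolute $c_0>0$, the space $\mathbb R^M$ has a subspace of dimension $\lfloor M/2\rfloor$ on which $\|\xi\|_1\ge c_0\sqrt M\|\xi\|$ (Kashin, 1977).

### B.1 The backward pass

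Let $R_1,\dots,R_k$ be $M\times M$ matrices with independent uniform entries $\pm M^{-1/2}$. Put $v=\mathbf 1/\sqrt M$ and $y=R_k\cdots R_1v$. Then $\mathbb E\|y\|^2=1$, and $\|y\|^2\le M^k$ always.

**Lemma B.1 (Only complete paths are informative).** *Let $M$ be sufficiently large, $k\le M$ and $\lambda=64k\ln M$. Let $\mathcal T$ be the transcript, including the random seed, of an adaptive algorithm that reads at most $Q$ entries. Then*
$$\mathbb E\big\|\mathbb E[y\mid\mathcal T]\big\|^2\le(4\lambda)^k\Big(\frac Q{jM^2}\Big)^j+M^{-8}.$$

*Proof.* Fix the seed, and assume no entry is read twice.

*Step 1 (path sums).* Form a graph with layers $0,\dots,k$ of $M$ vertices each. The edges from layer $i-1$ to layer $i$ carry the signs of $R_i$. Join a source $o$ to layer $0$ by edges of sign $+1$, regarded as known from the start.

For vertices $\alpha,\beta$, let $Z_t(\alpha,\beta)$ be the sum of the sign products over the paths from $\alpha$ to $\beta$ that are completely known after $t$ reads. Let $\Pi(\alpha,\beta)$ be the number of such paths at the end. The empty path counts when $\alpha=\beta$. Unread signs remain independent and uniform, so
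$$\mathbb E[y_\beta\mid\mathcal T]=M^{-(k+1)/2}Z_{\rm end}(o,\beta). \tag{3}$$

*Step 2 (each path sum is a martingale).* Reading the edge $(u,u')$ at time $t$ changes $Z(\alpha,\beta)$ by a fresh sign times $Z_{t-1}(\alpha,u)Z_{t-1}(u',\beta)$. Let $V(\alpha,\beta)$ be the sum of the squares of these coefficients over the run. It is an integer between $0$ and $M^{2k+3}$.

Consider a pair separated by at least one random layer, so that $Z_0=0$. The usual exponential supermartingale gives
$$\mathbb P\big(\max_tZ_t^2>\lambda2^i,\ V\le2^{i+1}\big)\le2e^{-\lambda/4}=2M^{-16k}.$$
If $V=0$, then $Z$ vanishes identically. Take a union bound over pairs and dyadic ranges of $V$. Outside an event of probability $M^{7-16k}\le M^{-9k}$, every such pair satisfies
$$\max_tZ_t(\alpha,\beta)^2\le\lambda V(\alpha,\beta). \tag{4}$$

*Step 3 (square-root cancellation survives adaptivity).* Assume (4). Let $C_d\le4^d$ be the Catalan numbers. We claim that a pair separated by $d$ random layers satisfies
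$$\max_tZ_t(\alpha,\beta)^2\le C_d\lambda^d\,\Pi(\alpha,\beta).$$
For $d=0$ we have $Z=\Pi\in\{0,1\}$. For $d\ge1$, let $E_i$ be the set of edges read in the $i$th of the $d$ layers. By induction,
$$V(\alpha,\beta)\le\lambda^{d-1}\sum_{i=1}^dC_{i-1}C_{d-i}\sum_{(u,u')\in E_i}\Pi(\alpha,u)\,\Pi(u',\beta).$$
The inner sum equals $\Pi(\alpha,\beta)$, and $\sum_iC_{i-1}C_{d-i}=C_d$. Now (4) gives the claim.

*Step 4 (counting paths).* We count as in Alon (1981). A path from $o$ to layer $k$ is determined by its $j$ edges in $R_1,R_3,\dots$, together with its last vertex when $k$ is even. By the arithmetic–geometric mean inequality, $\sum_\beta\Pi(o,\beta)\le(Q/j)^jM^{k+1-2j}$, where $\beta$ ranges over layer $k$. With (3) and Step 3, this gives the first term. The exceptional event contributes at most $M^{-9k}M^k\le M^{-8}$. □

*Proof of Theorem 4.1.* Suppose the algorithm makes at most $Q$ reads in expectation on every $B$-bounded pair.

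*Step 1 (a forward pass that reveals nothing).* Take $x=\mathbf 1/\sqrt N$, $W_1=I$, $a=(v,-v)/\sqrt2$ and
$$W_{L+1-i}^\top=\frac12\begin{pmatrix}I+R_i&I-R_i\\I-R_i&I+R_i\end{pmatrix},\qquad1\le i\le k .$$
This matrix and its transpose fix every vector $(\xi,\xi)$. Hence $z_l=h_l=x$ and $D_l=I$, whatever the $R_i$ are.

The displayed matrix sends $(\xi,-\xi)$ to $(R_i\xi,-R_i\xi)$. So its norm is $\max(1,\|R_i\|)$, and $\nabla_{W_1}f=2^{-1/2}(y,-y)x^\top$. Thus $y$ is the image of $\nabla f$ under a fixed linear map of norm one. On the event $\mathcal G$ that all $\|R_i\|\le B_0$, the algorithm yields an $\varepsilon$-accurate estimate $\hat y$ of $y$. Each weight read reveals at most one entry of one $R_i$.

*Step 2 (truncation).* Set $\tilde y=\hat y$ if the algorithm halts within $4Q$ reads and $\|\hat y\|\le2M^{k/2}$. Otherwise set $\tilde y=0$. For fixed matrices $R$ in $\mathcal G$ we have $\mathbb E\|\hat y-y\|^2\le\varepsilon^2M$, so by Markov's inequality the first case has probability at least $1/2$. Hence
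$$\mathbb E[\langle\tilde y,y\rangle\mid R]\ge\tfrac12\|y\|^2-\varepsilon\|y\|,\qquad\mathbb E[\|\tilde y\|^2\mid R]\le2\|y\|^2+2\varepsilon^2M .$$
The complement of $\mathcal G$ contributes $O(kM^ke^{-N})=o(1)$ to each expectation, because $k\le\sqrt N$. Therefore $\mathbb E\langle\tilde y,y\rangle\ge1/5$ and $\mathbb E\|\tilde y\|^2\le4\varepsilon^2N$.

*Step 3 (conclusion).* The vector $\tilde y$ is a function of a transcript with at most $4Q$ reads. By Cauchy–Schwarz, Lemma B.1 and $k\le2j$,
$$\frac1{25}\le4\varepsilon^2N\left[\Big(\frac{64\lambda^2Q}{jM^2}\Big)^j+M^{-8}\right].$$
For large $N$ this gives $Q\ge jM^2(200\,\varepsilon^2N)^{-1/j}/(64\lambda^2)$, which implies the stated bound. □

### B.2 The forward pass

*Proof of Theorem 4.3.* As in lower bounds for nonsmooth functionals (Cai & Low, 2011), we build two priors that differ only in fine detail.

*Step 1 (the network).* Let $d=\lfloor M/2\rfloor$. Let $U\in\mathbb R^{d\times M}$ have orthonormal rows spanning a Kashin subspace. For $G\in\mathbb R^{M\times N}$, take $W_1=\binom{G}{-G}$ and $W_2=(U,-U)$, padded with zero rows. Any further layers are identities, and $x=a=\mathbf 1/\sqrt N$. Then
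$$f=\frac1N\sum_{i\le d}(y_i)_+,\qquad y=UG\mathbf 1 .$$

*Step 2 (two priors).* Under $P_0$, the entries of $G$ are independent $\mathcal N(0,1/N)$, so $y$ is standard Gaussian. Let $P_1$ have density with respect to $P_0$ proportional to
$$\Lambda=\prod_{i\le d}(1+\cos\omega y_i),\qquad\omega^2=32c_0^{-2}\ln N .$$
This density is at most $2^d$. So under both priors the network is $B_0$-bounded with probability $1-o(1)$.

Let $\varphi$ be the standard Gaussian density. Under $P_1$, the $y_i$ are independent with density $\varphi(t)(1+\cos\omega t)/(1+e^{-\omega^2/2})$. Integration by parts gives
$$\int_0^\infty t\varphi(t)\cos(\omega t)\,dt=-\varphi(0)\,\omega^{-2}+O(\omega^{-3}).$$
Hence the two means of $f$ differ by some $\Delta=\Theta(1/\log N)$. Both variances are $O(1/N)$.

*Step 3 (few reads cannot separate them).* Put $c_1=c_0^2/16$. Under $P_0$, condition on a transcript $\mathcal T$ with at most $c_1N^2$ reads. The unread entries remain independent Gaussians. The set $\mathcal H$ of rows of $G$ that are more than half read has size at most $c_0^2M/4$.

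For $t\in\mathbb R^d$, put $\xi=U^\top t$. Then $\|\xi_{\mathcal H}\|_1\le c_0\sqrt M\|t\|/2$, so Kashin's inequality forces $\|\xi_{\mathcal H^c}\|\ge c_0\|t\|/2$. Thus $\langle t,y\rangle$ is conditionally Gaussian, with variance at least $c_0^2\|t\|^2/8$. Expanding
$$\Lambda=\sum_{t\in\{0,\pm1\}^d}2^{-\|t\|^2}e^{\mathrm i\omega\langle t,y\rangle},$$
we obtain
$$\big|\mathbb E_0[\Lambda\mid\mathcal T]-1\big|\le\sum_{t\ne0}(2N^2)^{-\|t\|^2}=(1+N^{-2})^d-1\le\frac1N .$$
This holds for every transcript. The two laws of $\mathcal T$ are therefore within $O(1/N)$ in total variation.

*Step 4 (conclusion).* Suppose an algorithm has root-mean-square error at most $\Delta/20$ and makes at most $c_1N^2/20$ reads in expectation. Stop it after $c_1N^2$ reads. Under either prior, it returns a value within $\Delta/4$ of $f$ with probability at least $0.9-o(1)$. Comparing that value with the midpoint of the two means distinguishes the priors, contradicting Step 3. □

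## C Training with Thin Gradients: Statements and Proofs

Constants in this appendix depend only on $L,B,T,\phi,\ell$. Note that $|\psi''|=O(\sqrt N)$ and $|\psi'''|=O(N)$.

### C.1 Local regularity

**Lemma C.1.** *If $\|w-\bar w_t\|\le N^{-1/2}$ and $x$ is in the support of the data, then*
$$\|\nabla f\|=O(1),\qquad\|\nabla^2f\|=O(K),\qquad\|\nabla^3f\|=O(K\sqrt N).$$
*The same bounds hold for $\ell(y,f(w;x))$ and for $F$.*

*Proof.* The pair $(w,x)$ is $(B+1)$-bounded. Use bars for quantities at $\bar w_t$. Then $\|z_l-\bar z_l\|=O(N^{-1/2})$, so
$$\|(D_l-\bar D_l)\bar b_l\|\le O(\sqrt N)\,\|z_l-\bar z_l\|\,\|\bar b_l\|_\infty=O(K/\sqrt N).$$
Downward induction in $b_{l-1}=W_l^\top D_lb_l$ gives $\|b_l-\bar b_l\|=O(K/\sqrt N)$. Hence $\|b_l\|_\infty=O(K/\sqrt N)$.

Differentiate along a unit direction $(\Delta_1,\dots,\Delta_L,\Delta_a)$. The first derivatives of $z_l$, $h_l$ and $f$ have norm $O(1)$. For $i=2,3$,
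$$z_l^{(i)}=W_lh_{l-1}^{(i)}+i\Delta_lh_{l-1}^{(i-1)},\qquad h_l^{(i)}=D_lz_l^{(i)}+c_{l,i},$$
where, entrywise, $c_{l,2}=\psi''(z_l)(z_l')^2$ and $c_{l,3}=\psi'''(z_l)(z_l')^3+3\psi''(z_l)z_l'z_l''$.

We get in turn $\|c_{l,2}\|_1=O(\sqrt N)$, then $\|z_l''\|,\|h_l''\|=O(\sqrt N)$, and then $\|c_{l,3}\|_1=O(N)$. Unrolling the recursion yields
$$f^{(i)}=\sum_l\langle b_l,c_{l,i}\rangle+i\sum_l\langle\delta_l,\Delta_lh_{l-1}^{(i-1)}\rangle+i\langle\Delta_a,h_L^{(i-1)}\rangle .$$
Thus $|f''|=O(K)$ and $|f'''|=O(K\sqrt N)$. Polarization gives the operator norms, and the chain rule gives the bounds for the loss. □

### C.2 Comparing the two runs

*Proof of Theorem 4.4.* The added noise averages out at first order and leaves a second-order remainder, as in the analysis of one-shot averaging by Zhang et al. (2013). Put $\nu=q^{-j-1}$ and
$$\rho=C_1SK\sqrt{\nu/(pn)},$$
with $C_1$ a large constant. If $C$ is large in terms of $C_1$, then $\mathcal E\le1$ makes $SK\sqrt N\rho$ smaller than any prescribed constant. In particular, $\rho\le N^{-1/2}$.

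*Step 1 (both runs stay near $\bar w_t$).* Let $e_t=\hat w_t-\bar w_t$, and let $\hat g_t$ be the thin loss gradient at step $t$. Define
$$m_t=\hat g_t-\nabla F(\hat w_t),\qquad r_t=\nabla F(\hat w_t)-\nabla F(\bar w_t)-H_te_t .$$
Then
$$e_t=-\eta\sum_{s<t}\Phi_{t,s+1}(m_s+r_s). \tag{5}$$
Let $\tau$ be the first time that $\|e_t\|>\rho$. For $s<\tau$, Lemma C.1 gives $\|r_s\|=O(K\sqrt N\rho^2)$. By Theorem 3.3, $m_s$ is then conditionally centered with second moment $O(\nu)$.

Put $X_t=\sum_{s<\min(t,\tau)}m_s$. By Doob's inequality, $\eta\max_{t\le n}\|X_t\|=O(\sqrt{\nu/(pn)})$ with probability at least $1-p/4$. For $t\le\tau$, summation by parts gives
$$\sum_{s<t}\Phi_{t,s+1}m_s=X_t-\eta\sum_{s<t}\Phi_{t,s+1}H_sX_s .$$
Substitute this into (5) and use $\|H_s\|=O(K)$. For $t\le\min(\tau,n)$,
$$\|e_t\|\le O\big(SK\sqrt{\nu/(pn)}\big)+O\big(SK\sqrt N\rho^2\big)\le\rho .$$
So $\tau>n$. The same argument applies to $w_t$. With probability at least $1-p/2$, both runs stay within $\rho$ of $\bar w_t$.

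*Step 2 (the sampling noise cancels).* Let $g_t(w)$ be the exact loss gradient on example $t$, and define
$$\xi_t=\hat g_t-g_t(\hat w_t),\qquad\mu_t=(g_t-\nabla F)(\hat w_t)-(g_t-\nabla F)(w_t).$$
Let $r_t'$ be the analogue of $r_t$ for exact SGD. Subtracting the two versions of (5) gives
$$\hat w_n-w_n=-\eta\sum_{t<n}\Phi_{n,t+1}\,(\xi_t+\mu_t+r_t-r_t').$$
Redefine $\xi_t$ and $\mu_t$ to be zero once either run has left its ball. They are martingale differences, and they are unchanged on the event of Step 1. On that event,
$$f(\hat w_n;x)-f(w_n;x)=\langle\nabla f(\bar w_n;x),\hat w_n-w_n\rangle+O(K\rho^2).$$

*Step 3 (the added noise is invisible).* For each test input $x$, the vector $\Phi_{n,t+1}^\top\nabla f(\bar w_n;x)$ is deterministic and has norm $O(S)$. By Theorem 3.3, the conditional covariance of $\xi_t$ has norm $O(q^{-j}/N)$. The $\xi$ terms therefore contribute a function whose expected squared $L^2$ norm is $O(S^2/(q^jNn))$.

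Since $\|\mu_t\|=O(K\rho)$, the corresponding bound for the $\mu$ terms is $O(S^2K^2\rho^2/n)$. Apply Markov's inequality at level $p/4$ to each. With total probability at least $1-p$,
$$\|f(\hat w_n;\cdot)-f(w_n;\cdot)\|_{L^2}=O\left(\frac S{\sqrt{p\,q^jNn}}+\frac{SK\rho}{\sqrt{pn}}+SK\sqrt N\rho^2\right).$$
The last two terms are $O(S^3K^3\nu\sqrt N/(pn))$, which proves the theorem. □

*Proof of Corollary 4.5.* Here $q^{-j-1}=N^{\gamma/4}$, so $\mathcal E\le N^{-\gamma/4+o(1)}/p$. Take $p=1/\log N$. The cost bound is Theorem 3.3. □

### C.3 A stable class that need not be lazy

**Proposition C.2.** *Let $\phi=\tanh$ and let $\ell$ be the logistic loss. Suppose the initial weights satisfy $\|W_l\|\le B$ and $\|a\|_\infty\le B/\sqrt N$, and that every column of $W_2,\dots,W_L$ has $\ell_1$ norm at most $B$. Then, for every data distribution, $\bar w_t$ is $O(1)$-bounded and $S,K=O(1)$.*

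*Proof.* We have $|\ell'|\le1$, and $\|h_l\|_\infty\le N^{-1/2}$ for $l\ge1$. Hence $\sqrt N\|b_L\|_\infty\le K_L:=B+T$ throughout.

Suppose $\sqrt N\|b_l\|_\infty\le K_l$ throughout. Then $W_l$ moves by at most $TK_l$ in spectral norm. For $l\ge2$, each of its entries moves by at most $TK_l/N$, so its columns keep $\ell_1$ norm at most $B+TK_l$. We may therefore take $K_{l-1}=K_l(B+TK_l)$. Downward induction bounds $K$, and $S\le e^{O(K)}$. □

For an example, take $W_l=I$, $a=0$ and $x=\mathbf 1/\sqrt N$, with label $+1$ having probability $3/4$. By symmetry, exact training reduces to that of a width-one network for every $N$. The Jacobian with respect to the hidden weights starts at zero and reaches order one. Replaying the initial Jacobian would never move those weights, whereas Corollary 4.5 applies.
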